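# The price of determinism in action decomposed Markov decision processes with fine sub-actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an action decomposed continuous-time Markov decision process (D-CTMDP), one sub-action is chosen for each type of event and the transition rates add up. Quality of service constraints are easily inserted in the decomposed Linear Program (LP) of such a process, but the optimal policy may then have to randomize. We ask how much is lost by insisting on a deterministic stationary policy.

We consider a finite model and a randomized policy whose chain is irreducible and whose *granularity* is at most $\varepsilon\le 2^{-12}$. This means that exchanging two sub-actions mixed by the policy alters the transition rates by relative amounts summing to at most $\varepsilon$. Given $K\ge2$ nonnegative linear functions of the stationary distribution, we construct a deterministic policy that earns at least the same reward and changes each function by a factor at most $K^{O(\varepsilon)}$. The bound involves neither the number of states nor the mixing time. With $N$ states, the whole stationary distribution can be kept within a factor $N^{O(\varepsilon)}$ in every state, and within $O(\min\{1,\varepsilon\sqrt{\log N}\})$ in total variation. A routing example shows that these three bounds are optimal up to the hidden constants.

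The proof rests on a property of all finite irreducible Markov chains: the $r\times r$ minors of the matrix of logarithmic sensitivities of the stationary distribution are at most $16^r$ in absolute value.

**Keywords:** Constrained Markov decision process; Queueing control; Deterministic policy; Linear programming; Discrepancy.

## 1 Introduction

A Continuous-Time Markov Decision Process (CTMDP) can be solved by dynamic programming or by linear programming. A main reason to prefer an LP is that requirements on the stationary distribution, such as a bound on a blocking probability, become linear constraints. The drawback is that the solution is in general a randomized policy. A manager who wants a price list or a routing table, with one decision per state, still has to round it.

We study this rounding step for the D-CTMDPs of Waserhole, Gayon and Jost (2013), which formalize the event-based models of Koole (1998). Waserhole et al. give an LP with one variable per sub-action. They observe that a quality of service constraint can force its solution to randomize. They also prove that it is NP-complete to decide whether some deterministic policy satisfies given linear constraints on the sub-action probabilities. They do not ask how far the LP solution can be from a deterministic policy.

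For a general CTMDP it can be very far. In a D-CTMDP, however, one event can be changed at a time, and the effect of such a change is often small. Their pricing problem will serve as our running example.

**Example – Dynamic pricing in a multi-class M/M/1 queue.** *A server is shared by $n$ classes of clients, each with a buffer of size $B$, so there are $N=(B+1)^n$ states. In every state a price is posted for each class, and it determines the arrival rate of that class. Suppose that consecutive prices of the grid give arrival rates within a factor $1+\varepsilon$. Replacing a lottery between two consecutive prices by one of them is a small change. But such changes may be needed in many states, and their effects on the stationary distribution compound. Even for $n=1$, always rounding to the lower price can multiply the ratio between the probabilities of a full and of an empty buffer by $e^{\Theta(\varepsilon N)}$.*

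We show that a coordinated rounding makes the errors grow only logarithmically. Let $p$ be a randomized policy with an irreducible chain and granularity at most $\varepsilon\le2^{-12}$ (Definition 1).

- For any $K\ge 2$ nonnegative linear functions of the stationary distribution, some deterministic policy earns at least as much as $p$ and preserves each function up to a factor $K^{O(\varepsilon)}$ (Theorem 2). It is found with polynomially many arithmetic operations. It also respects cardinality constraints on the sub-actions, provided each event is involved in at most one of them.
- The LP point of $p$ is a convex combination of LP points of deterministic policies that are all close to $p$. Their stationary distributions are within a factor $N^{O(\varepsilon)}$ of that of $p$ in every state, and within $O(\varepsilon\sqrt{\log N})$ in total variation (Corollary 2).
- None of these orders can be improved, apart from the trivial bound $1$ on total variation (Theorem 3).

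The worst-case logarithmic violation of $K$ constraints is thus $\Theta(\varepsilon\log K)$. The constants produced by the proof are large and we have not tried to reduce them, so these are results about growth rates rather than numerical guarantees.

We now turn to earlier work. A basic solution of an LP with $K$ side constraints uses at most $K$ randomizations (Ross, 1989; Altman, 1999). Together with the entrywise perturbation argument of O'Cinneide (1993), this gives a relative error of order $\varepsilon K$ for small $\varepsilon$. We know of no better general bound in the literature. Thiede et al. (2015) sharpen the perturbation bounds for a given chain, but they do not choose the perturbation.

Finding the best deterministic policy under constraints is NP-hard (Feinberg, 2000). Feinberg and Rothblum (2012) split a randomized policy into deterministic ones, which need not be individually close to it. Randomization can also be avoided when the model is atomless (Feinberg and Piunovskiy, 2019). McMahan (2024) computes near-optimal deterministic policies for finite-horizon problems by augmenting the state. Here the state space is finite and is not augmented. A logarithmic gap of a related kind is known for single-sink confluent flows (Chen et al., 2007).

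Our method borrows from discrepancy theory. Lovász et al. (1986) introduced minors as a measure of discrepancy, and Matoušek (2013) and Jiang and Reis (2022) showed that matrices with small minors have small discrepancy. Lemma 5 is a form of their argument. We also use the device of Beck and Fiala (1981), and a potential function in the style of Levy et al. (2017) and Pesenti and Vladu (2023).

Two further ingredients are needed. The first is a bound on the minors of the sensitivity matrix of an arbitrary, possibly non-reversible, chain (Theorem 1). The second addresses the fact that the stationary distribution is not linear in the policy, so that the results just cited apply only to its linearization. We move instead along straight lines of the decomposed LP, on which the reward and all constraints are exactly affine.

Section 2 defines the model and granularity. Section 3 bounds the minors, and Section 4 proves the rounding theorem. Section 5 gives the lower bounds and discusses the assumptions. Section 6 treats discounted rewards.

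## 2 Action Decomposed Continuous-Time Markov Decision Processes

### 2.1 Definition

A D-CTMDP has a finite set $S$ of $N\ge2$ states. Each state $s$ has finitely many *events*, and event $i$ has a finite set $A_i(s)$ of *sub-actions*. We call a triple $j=(s,i,a)$ with $a\in A_i(s)$ a *choice*, and write $s(j)=s$. Choice $j$ contributes a reward rate $h_j\in\mathbb R$ and a transition rate $\lambda^i_{s,t}(a)\ge0$ towards each state $t\ne s$.

A *(decomposed) policy* is a vector $x=(x_j)\ge0$ whose entries sum to one over the choices of each event. All policies in this paper are stationary. A policy is *deterministic* if it is a $\{0,1\}$-vector. Its transition rates are
$$\lambda_{s,t}(x)=\sum_i\sum_{a\in A_i(s)}x_{(s,i,a)}\,\lambda^i_{s,t}(a).$$
When this chain is irreducible we write $\varpi(x)$ for its stationary distribution, and set
$$\pi_j(x)=x_j\,\varpi_{s(j)}(x),\qquad g(x)=\sum_jh_j\,\pi_j(x).$$
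Thus $g(x)$ is the average reward.

We will use the Markov chain tree theorem (see Anantharam and Tsoucas, 1989). It states that $\varpi_s$ is proportional to the sum, over the spanning trees directed towards $s$, of the product of the rates of their arcs. Consequently, if two irreducible chains have the same arcs, then
$$\Big|\log\frac{\varpi'_s}{\varpi_s}\Big|\le2\sum_e\Big|\log\frac{\lambda'_e}{\lambda_e}\Big|,\qquad\forall s\in S.\tag{1}$$

### 2.2 LP formulation

The pair $(\pi(x),\varpi(x))$ is a feasible point of the decomposed LP of Waserhole et al. (2013).

**Decomposed LP (2)**
$$\begin{aligned}
\max\quad&\sum_jh_j\pi_j\\
\text{s.t.}\quad&\sum_{t\ne s}\sum_{i,a}\lambda^i_{s,t}(a)\,\pi_{(s,i,a)}=\sum_{t\ne s}\sum_{i,a}\lambda^i_{t,s}(a)\,\pi_{(t,i,a)},&&\forall s,\\
&\sum_{a\in A_i(s)}\pi_{(s,i,a)}=\varpi_s,&&\forall s,\ \forall i,\\
&\sum_s\varpi_s=1,\qquad\pi\ge0,\quad\varpi\ge0.
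\end{aligned}$$

A *service measure* is a nonzero vector $c\in\mathbb R^S_{\ge0}$. Its value $c\cdot\varpi$ may be, for instance, the probability of a set of states or a mean queue length. A *quality of service constraint* has the form $c\cdot\varpi\ge q$ or $c\cdot\varpi\le q$.

### 2.3 Action reduction constraints

Following Waserhole et al., we also allow constraints
$$n^-\le\sum_{j\in G}x_j\le n^+,\tag{3}$$
where $n^-,n^+$ are integers and $G$ is a set of choices from pairwise different events of a single state $s$. They enter LP (2) after multiplication by $\varpi_s$. A randomized policy meets (3) on average, and a deterministic one meets it exactly.

We assume throughout that these constraints are **separate**: each event is involved in at most one of them. This covers the requirements "at least one low price" and "exactly $n/2$ high prices" of Waserhole et al. It also covers the case of no constraint.

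Let $P$ be the polytope of policies satisfying the constraints (3). For $x\in P$, let $\mathcal F(x)$ be the smallest face of $P$ containing $x$, and set
$$J(x)=\{j:0<x_j<1\},\qquad m(x)=|J(x)|.$$
Every policy in $\mathcal F(x)$ agrees with $x$ outside $J(x)$.

**Lemma 1.** *For every $x\in P$, $\dim\mathcal F(x)\ge m(x)/4$.*

*Proof:* On the coordinates $J(x)$, the affine hull of $\mathcal F(x)$ is defined by the equations of the events and by the constraints (3) that are tight at $x$. An event with a choice in $J(x)$ has at least two, so there are at most $m(x)/2$ such events. A tight constraint with a choice in $J(x)$ also has at least two, because its bound is an integer, and they belong to different events. By separateness there are at most $m(x)/4$ such constraints. □

### 2.4 Granularity

**Definition 1** (Granularity). *Let $p$ be a policy and $E=\{(s,t):\lambda_{s,t}(p)>0\}$ its set of arcs. The granularity of $p$ is the largest value of*
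$$\sum_{t:(s,t)\in E}\frac{|\lambda^i_{s,t}(a)-\lambda^i_{s,t}(a')|}{\lambda_{s,t}(p)}$$
*over all states $s$, all events $i$ of $s$, and all sub-actions $a,a'\in A_i(s)$ to which $p$ gives positive probability.*

The definition concerns one event at a time, and only the sub-actions that $p$ actually mixes. All events together may change a rate by a large amount.

**Example – Dynamic pricing in a multi-class M/M/1 queue** (Granularity). *Fix a deterministic work-conserving scheduling rule and impose no constraint (3). Assume that every price gives a positive arrival rate, that consecutive rates are within a factor $1+\varepsilon$, and that the revenue rate is a concave function of the arrival rate. Every pricing policy then has an irreducible chain.*

*Any lottery on prices can be replaced by a lottery on two consecutive prices with the same mean arrival rate. This leaves $\varpi$ unchanged and, by concavity, does not decrease the reward. An arrival event acts on a single arc, so the new policy has granularity at most $\varepsilon$. Hence, under any feasible quality of service constraints, the LP has an optimal solution of granularity at most $\varepsilon$.*

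## 3 Sensitivity of the stationary distribution

### 3.1 Response vectors

Consider any irreducible chain on $S$, with arcs $E$, rates $\lambda_e$ and stationary distribution $\varpi$. Let $\mathbf 1_s$ be the unit vector of state $s$. For an arc $e=(s,t)$ write
$$s(e)=s,\qquad b_e=\mathbf 1_s-\mathbf 1_t,\qquad f_e=\varpi_s\lambda_e.$$
The balance equations read $\sum_ef_eb_e=0$. Define
$$L=\sum_{e\in E}f_e\,\mathbf 1_{s(e)}\,b_e^{\top}.$$
The off-diagonal entries of $L$ are the numbers $-f_e$. Its row sums vanish, and by balance so do its column sums.

The *response vector* $R_e\in\mathbb R^S$ of arc $e$ is the unique solution of
$$L^\top R_e=-f_e\,b_e,\qquad\varpi\cdot R_e=0.\tag{4}$$
Differentiating the balance equations shows that $R_e(u)=\partial\log\varpi_u/\partial\log\lambda_e$.

### 3.2 A bound on the minors

For reversible chains, bounds of the following type can be read off the all-minors matrix tree theorem (Chaiken, 1982). We need one that holds without reversibility.

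**Theorem 1.** *For every finite irreducible chain, all arcs $e_1,\dots,e_r$ and all probability vectors $\omega^1,\dots,\omega^r$ on $S$,*
$$\Big|\det\big(\omega^k\cdot R_{e_l}\big)_{1\le k,l\le r}\Big|\le16^r.$$

*Proof:* Since $\varpi\cdot R_e=0$, we have
$$\omega\cdot R_e=\sum_{u,u'}\omega_u\varpi_{u'}\big(R_e(u)-R_e(u')\big).$$
The determinant is linear in each row. It therefore suffices to bound
$$\Delta=\det\big(a_k\cdot R_{e_l}\big)_{k,l},\qquad\text{where }a_k=\mathbf 1_{u_k}-\mathbf 1_{u'_k}$$
for arbitrary states $u_k,u'_k$. We may assume that the arcs $e_l$ are distinct.

*Step 1: elimination of the other states.* Let $U$ consist of the states $u_k,u'_k$ and the ends of the arcs $e_l$, so that $2\le|U|\le4r$. Let $\bar U=S\setminus U$, and let
$$L'=L_{UU}-L_{U\bar U}\,L_{\bar U\bar U}^{-1}\,L_{\bar UU}$$
be the Schur complement, with $L'=L$ if $\bar U$ is empty.

By irreducibility, $L_{\bar U\bar U}$ has a nonnegative inverse. Hence $L'\le L_{UU}$ entrywise. The row and column sums of $L'$ vanish, as do those of $L$. It follows that
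$$L'=\sum_{e\in E'}f'_e\,\mathbf 1_{s(e)}b_e^\top$$
for a balanced positive flow $f'$ on a strongly connected set $E'$ of arcs on $U$, with $f'_{e_l}\ge f_{e_l}$ for each $l$. Since $b_{e_l}$ is supported on $U$, the restriction of $R_{e_l}$ to $U$ satisfies $L'^\top R_{e_l}=-f_{e_l}b_{e_l}$.

Fix a state of $U$ and delete its coordinate from the vectors $\mathbf 1_s$, $b_e$ and $a_k$. Let $M$ be the corresponding principal submatrix of $L'$. Because $f'$ is balanced,
$$M+M^\top=\sum_{e\in E'}f'_e\,b_eb_e^\top.\tag{5}$$
This matrix is positive definite, so $M$ is invertible.

Adding a constant to $R_{e_l}$ affects neither its equation nor $a_k\cdot R_{e_l}$. We may thus take it to be zero at the deleted state, which gives
$$a_k\cdot R_{e_l}=-f_{e_l}\,b_{e_l}^\top M^{-1}a_k.$$
With $X$ the matrix of rows $b_{e_l}^\top$ and $Y$ the matrix of rows $a_k^\top$, we obtain
$$|\Delta|=\big|\det(XM^{-1}Y^\top)\big|\prod_lf_{e_l}.$$

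*Step 2: expansion in spanning trees.* We have
$$\det(M+zY^\top X)=\det M\cdot\det(I_r+zXM^{-1}Y^\top).$$
The coefficient of $z^r$ in this polynomial is $\gamma=\det M\cdot\det(XM^{-1}Y^\top)$. On the other hand,
$$M+zY^\top X=\sum_{e\in E'}f'_e\,\mathbf 1_{s(e)}b_e^\top+z\sum_{k=1}^ra_kb_{e_k}^\top=G_1^\top\operatorname{diag}(f',z,\dots,z)\,G_2.$$
Here $G_1$ has rows $\mathbf 1_{s(e)}^\top$ and $a_k^\top$, and $G_2$ has rows $b_e^\top$ and $b_{e_k}^\top$. Every row of either matrix has at most one entry $+1$, at most one entry $-1$, and no other nonzero entry. Both matrices are therefore totally unimodular.

By the Cauchy–Binet formula, $\gamma$ is a sum over the sets $F\subseteq E'$ of size $|U|-1-r$. The term of $F$ is $\prod_{e\in F}f'_e$ multiplied by a minor of $G_1$ and a minor of $G_2$. The minor of $G_2$ vanishes unless $F$ avoids $e_1,\dots,e_r$ and forms with them a spanning tree of $U$, directions being ignored. Distinct sets $F$ give distinct trees. Summing over all such undirected spanning trees $\mathcal T\subseteq E'$, and using Kirchhoff's theorem and (5),
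$$|\gamma|\prod_lf_{e_l}\le\sum_{\mathcal T}\prod_{e\in\mathcal T}f'_e=\det(M+M^\top).$$

*Step 3: comparison of determinants.* Write $M=H+H'$, with $H=(M+M^\top)/2$ positive definite and $H'$ skew-symmetric. The nonzero eigenvalues of $H^{-1/2}H'H^{-1/2}$ are purely imaginary and come in conjugate pairs. Hence
$$\det M=\det H\cdot\det(I+H^{-1/2}H'H^{-1/2})\ge\det H,$$
which is the Ostrowski–Taussky inequality. We conclude that
$$|\Delta|\le\frac{\det(2H)}{\det M}\le2^{|U|-1}\le16^r.\qquad\square$$

## 4 Rounding a decomposed policy

In this section $p\in P$ is a policy with an irreducible chain and granularity at most $\varepsilon$, where $0<\varepsilon\le2^{-12}$. Its set of arcs is $E$. We fix service measures $c^1,\dots,c^K$ with $K\ge2$, and a probability vector $\mu=(\mu_1,\dots,\mu_K)$. We write
$$y_k(x)=\frac{c^k\cdot\varpi(x)}{c^k\cdot\varpi(p)},\qquad\varphi(y)=y-1-\log y\ge0.$$
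Logarithms are natural. All the policies considered lie in $\mathcal F(p)$, so they use only sub-actions used by $p$ and have no arc outside $E$.

### 4.1 Keeping the transition rates under control

In each event, fix a reference sub-action $a_0$ used by $p$. For a choice $j=(s,i,a)$ with $p_j>0$, let
$$d_{j,e}=\lambda^i_{s,t}(a)-\lambda^i_{s,t}(a_0)\quad\text{if }e=(s,t),$$
and let $d_{j,e}=0$ if $e$ does not leave $s$. For $x,x'\in\mathcal F(p)$ we then have
$$\lambda_e(x')-\lambda_e(x)=\sum_j(x'_j-x_j)\,d_{j,e},\qquad\text{and}\qquad\sum_{e\in E}\frac{|d_{j,e}|}{\lambda_e(p)}\le\varepsilon\quad\forall j.\tag{6}$$

Define the *load* of arc $e$ at $x$ as $w_e(x)=\sum_{j\in J(x)}|d_{j,e}|/\lambda_e(p)$. By (6),
$$\sum_ew_e(x)\le\varepsilon\,m(x),\qquad|\lambda_e(x')-\lambda_e(x)|\le w_e(x)\,\lambda_e(p)\quad\forall x'\in\mathcal F(x).\tag{7}$$
An arc is *critical* at $x$ if $w_e(x)>16\varepsilon$. There are at most $m(x)/16$ critical arcs.

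**Definition 2** (Regular policy). *A policy $x\in\mathcal F(p)$ is regular if*

- *$\lambda_e(x)=\lambda_e(p)$ for every arc $e$ critical at $x$, and*
- *$|\lambda_e(x')-\lambda_e(p)|\le16\varepsilon\,\lambda_e(p)$ for every other arc $e$ and every $x'\in\mathcal F(x)$.*

The rates of a regular policy lie between $\frac12\lambda_e(p)$ and $\frac32\lambda_e(p)$. In particular its chain is irreducible.

**Lemma 2.** *The policy $p$ is regular. If $x$ is regular, and $x'\in\mathcal F(x)$ has the same rates as $x$ on the arcs critical at $x$, then $x'$ is regular.*

*Proof:* The first claim follows from (7). For the second, note that $\mathcal F(x')\subseteq\mathcal F(x)$ and $w_e(x')\le w_e(x)$. An arc that is not critical at $x$ is therefore not critical at $x'$, and it keeps its guarantee. An arc that is critical at $x$ has $\lambda_e(x')=\lambda_e(p)$. Either it is still critical at $x'$, or (7) applied at $x'$ gives the required bound. □

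### 4.2 Moving along a line of the LP

Let $x$ be regular, and let $\varpi$, $f_e$, $L$ and $R_e$ refer to its chain. A *direction* at $x$ is a vector $v$ parallel to $\mathcal F(x)$ such that $\sum_jv_jd_{j,e}=0$ for every critical arc $e$. Directions form a subspace of $\mathbb R^{J(x)}$. To a direction we associate the vector
$$\xi=\sum_{j\in J(x)}v_j\sum_{e\in E}\frac{d_{j,e}}{\lambda_e(x)}\,R_e\ \in\mathbb R^S\tag{8}$$
and the curve
$$x_j(\tau)=x_j+\frac{\tau\,v_j}{1+\tau\,\xi_{s(j)}}.\tag{9}$$
The next lemma says that this curve is a straight line of LP (2).

**Lemma 3.** *Let $v\ne0$ be a direction at a regular policy $x$. There is a finite $T>0$ such that, for $0\le\tau\le T$, the denominators in (9) are positive, $x(\tau)$ is a regular policy of $\mathcal F(x)$, and*
$$\varpi_s(x(\tau))=(1+\tau\xi_s)\,\varpi_s,\qquad\pi_j(x(\tau))=\pi_j(x)+\tau\,\varpi_{s(j)}\big(v_j+x_j\xi_{s(j)}\big).\tag{10}$$
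*Moreover $\mathcal F(x(T))$ is a proper face of $\mathcal F(x)$.*

*Proof:* Each constraint of $P$, and each transition rate, involves the choices of one state only. The vector $x(\tau)-x$ is obtained by rescaling $v$ state by state. Hence $x(\tau)$ stays in the affine hull of $\mathcal F(x)$ and keeps the rates of the critical arcs.

Let $T$ be the supremum of the $\tau$ such that, on all of $[0,\tau]$, the denominators are positive and the curve lies in $\mathcal F(x)$. Since $x$ is in the relative interior of $\mathcal F(x)$, we have $T>0$. For $\tau<T$ the policy $x(\tau)$ is regular by Lemma 2.

Put $u_e=\sum_jv_jd_{j,e}/\lambda_e(x)$, so that $\xi=\sum_eu_eR_e$. If state $s$ is given the weight $(1+\tau\xi_s)\varpi_s$, the flow of $x(\tau)$ on arc $e$ is $f_e(1+\tau\xi_{s(e)}+\tau u_e)$. By (4),
$$\sum_ef_e\big(1+\tau\xi_{s(e)}+\tau u_e\big)b_e=\tau\Big(L^\top\xi+\sum_eu_ef_eb_e\Big)=0.$$
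The weights are therefore balanced. They sum to one because $\varpi\cdot\xi=0$. This proves (10) for $\tau<T$.

The rates of regular policies are within a factor $2$ of those of $p$. By (1) and (10), the numbers $1+\tau\xi_s$ thus stay in a compact subinterval of $(0,\infty)$ for $\tau<T$. As $x(\tau)$ is bounded and $v\ne0$, it follows that $T$ is finite and that the denominators are positive at $T$. The argument above then applies at $\tau=T$ too. By maximality of $T$, the point $x(T)$ is not in the relative interior of $\mathcal F(x)$. □

By (10), the reward $g(x(\tau))$ is affine in $\tau$, with a slope that is linear in $v$. Let $W(x)$ be the space of directions for which this slope is zero. Lemma 1 gives, with $m=m(x)$,
$$\dim W(x)\ge\frac m4-\frac m{16}-1\ge\frac m8\qquad\text{if }m\ge16.\tag{11}$$

The service measures are affine as well:
$$y_k(x(\tau))=y_k(x)\,(1+\tau\eta_k),\qquad\text{where }\eta_k=\omega^k\cdot\xi,\quad\omega^k_s=\frac{c^k_s\varpi_s}{c^k\cdot\varpi}.\tag{12}$$

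### 4.3 A potential function

Let $\theta=\lfloor1/\varepsilon\rfloor$, so that $\frac12\le\theta\varepsilon\le1$, and let $\kappa=2^{22}$. For a regular policy $x$ define
$$\Phi(x)=\sum_{k=1}^K\big(y_k(x)^\theta+y_k(x)^{-\theta}\big),\qquad V(x)=\sum_jx_j(1-x_j),$$
$$\Psi(x)=\log\Phi(x)+\theta^2\sum_{k=1}^K\mu_k\,\varphi(y_k(x))+3\kappa\log\big(1+V(x)\big).$$
All three terms of $\Psi$ are nonnegative. The first two measure the error, and the third measures the remaining randomization.

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. Let $x$ be regular with $m=m(x)\ge16$. Then there is a regular $x'\in\mathcal F(x)$ with $g(x')=g(x)$ and $\Psi(x')\le\Psi(x)$, such that either $\mathcal F(x')$ is a proper face of $\mathcal F(x)$, or $\Psi(x')\le\Psi(x)-c_0/m^6$.*

*Proof: Choice of the direction.* Formula (8) defines a linear map $v\mapsto\xi$ on $\mathbb R^{J(x)}$. Let $A$ be the matrix of the linear map that sends $v$ to the $K+m$ numbers
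$$\eta_1,\dots,\eta_K\quad\text{and}\quad\xi_{s(j)},\ j\in J(x).$$
Each of these numbers is the scalar product of $\xi$ with a probability vector. The entry of $A$ in the row of a probability vector $\omega$ and in column $j$ is
$$\sum_e\frac{d_{j,e}}{\lambda_e(x)}\,(\omega\cdot R_e).$$
By (6) and regularity, $\sum_e|d_{j,e}|/\lambda_e(x)\le2\varepsilon$. Theorem 1 and the linearity of the determinant in each column show that every $r\times r$ minor of $A$ is at most $(32\varepsilon)^r$ in absolute value.

Write $y_k=y_k(x)$ and $\nu_k=(y_k^\theta+y_k^{-\theta})/\Phi(x)$. Give weight $(\nu_k+\mu_k)/3$ to the row of $\eta_k$, and weight $1/(3m)$ to each remaining row. These weights sum to one. We apply Lemma 5 (in the appendix) to $W(x)$, using (11) and the inequality $3\cdot64e^2\cdot32^2<\kappa$. It gives a nonzero $v\in W(x)$ with
$$\sum_k(\nu_k+\mu_k)\,\eta_k^2+\frac1m\sum_{j\in J(x)}\xi_{s(j)}^2<\frac{\kappa\,\varepsilon^2}{m}\,\|v\|_2^2.\tag{13}$$
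Scale $v$ so that $\|v\|_1=1$, and let $\psi(\tau)=\Psi(x(\tau))$. Replacing $v$ by $-v$ if necessary, we may assume $\psi'(0)\le0$.

*Second derivative.* In this paragraph primes denote derivatives along the curve (9) at $\tau=0$. By (12),
$$(\log\Phi)''\le\frac{\Phi''}{\Phi}\le2\theta^2\sum_k\nu_k\eta_k^2,\qquad\big(\varphi(y_k)\big)''=\eta_k^2.$$
By (13) and $\theta\varepsilon\le1$, the first two terms of $\Psi$ together contribute at most $2\kappa\|v\|_2^2/m$ to $\psi''(0)$.

From (9), $x_j'=v_j$ and $x_j''=-2v_j\xi_{s(j)}$. The Cauchy–Schwarz inequality, (13) and $\sqrt\kappa\,\varepsilon\le\frac12$ give
$$V''=-2\|v\|_2^2-2\sum_{j\in J(x)}(1-2x_j)\,v_j\,\xi_{s(j)}\le\big(-2+2\sqrt\kappa\,\varepsilon\big)\|v\|_2^2\le-\|v\|_2^2.$$
Since $1+V(x)\le1+m/4\le m$, we get
$$\big(\log(1+V)\big)''\le\frac{V''}{1+V}\le-\frac{\|v\|_2^2}{m}.$$
Adding the three contributions, and using $\|v\|_2^2\ge1/m$,
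$$\psi''(0)\le-\frac{\kappa\|v\|_2^2}{m}\le-\frac1{m^2}.$$

*Third derivative.* We claim that $|\psi'''|\le C_0$ on $[0,\min\{1,T\}]$, for an absolute constant $C_0\ge1$. The case $r=1$ of Theorem 1 and $\|v\|_1=1$ give $|\xi_s|\le32\varepsilon$ for every $s$. Hence $|\eta_k|\le32\varepsilon$, and all the numbers $1+\tau\xi_s$ and $1+\tau\eta_k$ are at least $\frac12$. We bound the three terms of $\Psi$ in turn.

- We have $\log\Phi=\log\sum_le^{\chi_l(\tau)}$, where the $\chi_l$ are the functions $\pm\theta\log\big(y_k(1+\tau\eta_k)\big)$. Their first three derivatives are bounded by an absolute constant, since $\theta|\eta_k|\le32$. The third derivative of $\log\Phi$ is a fixed polynomial in averages of products of these derivatives, taken with the probability weights $e^{\chi_l}/\Phi$. It is therefore bounded.
- The third derivative of $\theta^2\varphi\big(y_k(1+\tau\eta_k)\big)$ is $-2\theta^2\eta_k^3/(1+\tau\eta_k)^3$, which is bounded.
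- The first three derivatives of $x_j(\tau)\in[0,1]$ are $O(|v_j|)$. Those of $V$ are thus $O(1)$, and $1+V\ge1$.

*The step.* Let $\tau_0=1/(C_0m^2)$. For $0\le\tau\le\min\{\tau_0,T\}$, Taylor's formula gives
$$\psi(\tau)\le\psi(0)-\frac{\tau^2}{2m^2}+\frac{C_0\tau^3}{6}\le\psi(0)-\frac{\tau^2}{3m^2}.$$
Take $x'=x(\min\{\tau_0,T\})$. It is regular by Lemma 3, and it has the same reward as $x$ because $v\in W(x)$. If $T\le\tau_0$, the face becomes smaller. Otherwise $\Psi$ decreases by at least $1/(3C_0^2m^6)$. □

### 4.4 The rounding theorem

**Theorem 2.** *There is an absolute constant $C$ with the following property. Consider a finite D-CTMDP with separate action reduction constraints. Let $p\in P$ have an irreducible chain and granularity at most $\varepsilon$, where $0<\varepsilon\le2^{-12}$. Let $c^1,\dots,c^K$ be service measures, with $K\ge2$, and let $\mu$ be a probability vector on $\{1,\dots,K\}$.*

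*Then there is a deterministic policy $\sigma\in\mathcal F(p)$, with an irreducible chain, such that*

*(a) $g(\sigma)\ge g(p)$;*

*(b) $|\lambda_{s,t}(\sigma)-\lambda_{s,t}(p)|\le16\varepsilon\,\lambda_{s,t}(p)$ for all $s\ne t$;*

*(c) $K^{-C\varepsilon}\le y_k(\sigma)\le K^{C\varepsilon}$ for all $k$;*

*(d) $\sum_k\mu_k\,\varphi(y_k(\sigma))\le C\varepsilon^2\log K$.*

*It can be computed with a number of arithmetic operations and comparisons that is polynomial in the numbers of states and choices, in $K$, and in $\log(1/\varepsilon)$.*

*Proof:* We start from $x=p$ and proceed in three phases. The current policy is always regular.

*Phase 1.* While $m(x)>8K$, inequality (11) gives $\dim W(x)>K$. There is thus a nonzero $v\in W(x)$ with $\eta_1=\dots=\eta_K=0$. We replace $x$ by the point $x(T)$ of Lemma 3. This lowers the dimension of the face and changes neither $g$ nor any $y_k$.

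The phase ends with $m(x)\le8K$ and all $y_k(x)=1$. Then $V(x)\le2K$, so
$$\Psi(x)\le\log(2K)+3\kappa\log(1+2K)\le C_1\log K,\qquad C_1=2+9\kappa.$$

*Phase 2.* While $m(x)\ge16$, we apply Lemma 4. At most $\dim P$ steps lower the dimension of the face. Since $\Psi\ge0$ and $m(x)\le 8K$, there are $O(K^6\log K)$ other steps.

We reach a regular policy $x^*$ with $m(x^*)\le15$, $g(x^*)=g(p)$ and $\Psi(x^*)\le C_1\log K$. The terms of $\Psi$ are nonnegative and $\theta\ge1/(2\varepsilon)$, so
$$|\log y_k(x^*)|\le2C_1\varepsilon\log K,\qquad\sum_k\mu_k\varphi(y_k(x^*))\le4C_1\varepsilon^2\log K.\tag{14}$$

*Phase 3.* By (7) no arc is critical any more, so every vector parallel to the current face is a direction. While $m(x)>0$, Lemma 1 provides a nonzero one. We choose its sign so that the slope of $g$ is nonnegative, and move to $x(T)$. We end at a regular deterministic policy $\sigma\in\mathcal F(x^*)$. It satisfies (a) and (b).

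By (7),
$$\sum_e\frac{|\lambda_e(\sigma)-\lambda_e(x^*)|}{\lambda_e(p)}\le15\varepsilon.$$
Both rates are at least $\frac12\lambda_e(p)$, so $\sum_e|\log(\lambda_e(\sigma)/\lambda_e(x^*))|\le30\varepsilon$. By (1),
$$y_k(\sigma)=z_k\,y_k(x^*)\qquad\text{with }|\log z_k|\le60\varepsilon.$$
Together with (14), this gives (c).

For (d), observe that for $y>0$ and $0<z<2$,
$$\varphi(yz)+\varphi\big(y(2-z)\big)=2\varphi(y)+\varphi(z)+\varphi(2-z).$$
We have $|z_k-1|\le61\varepsilon$, and $\varphi(z)\le(z-1)^2$ for $z\ge\frac12$. Since $\varphi\ge0$, it follows that
$$\varphi(y_k(\sigma))\le2\varphi(y_k(x^*))+2(61\varepsilon)^2.$$
Together with (14), this gives (d).

*Number of operations.* The number of steps is polynomial. In each step, $\varpi$, the vectors $R_e$ and a basis of the relevant space of directions are found by solving linear systems. The powers $y_k^{\pm\theta}$ are found by repeated squaring. Inequality (13) asks for a vector on which a known quadratic form is negative, and symmetric Gaussian elimination provides one. The derivative $\psi'(0)$ is a rational function of these quantities. Finally, $T$ comes from a ratio test, because each inequality of $P$ becomes linear in $\tau$ after multiplication by some $1+\tau\xi_s$. □

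We count arithmetic operations only, and make no claim about the bit length of the intermediate numbers.

### 4.5 Consequences

The first consequence is immediate from (a) and (c).

**Corollary 1** (Constrained LP). *Add $K\ge2$ quality of service constraints, and possibly separate action reduction constraints, to LP (2). Suppose that an optimal solution comes from a policy with an irreducible chain and granularity at most $\varepsilon\le2^{-12}$. Then some deterministic policy earns at least the LP value, satisfies the action reduction constraints exactly, and satisfies each quality of service constraint up to a factor $K^{C\varepsilon}$.*

The next one controls all service measures at once. We write $d_{TV}$ for the total variation distance.

**Corollary 2** (Decomposition into nearby deterministic policies). *Let $p$ be as in Theorem 2. Then $\pi(p)$ is a convex combination of vectors $\pi(\sigma)$, where each $\sigma\in\mathcal F(p)$ is deterministic and satisfies (b) as well as*
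$$N^{-C\varepsilon}\le\frac{\varpi_s(\sigma)}{\varpi_s(p)}\le N^{C\varepsilon}\quad\forall s\in S,\qquad d_{TV}\big(\varpi(\sigma),\varpi(p)\big)\le\varepsilon\sqrt{\tfrac C2\log N}.$$
*In particular one of them earns at least $g(p)$.*

*Proof:* Apply Theorem 2 with the $N$ measures $c^s=\mathbf 1_s$ and with $\mu=\varpi(p)$. The left side of (d) is then the relative entropy $\sum_s\varpi_s(p)\log(\varpi_s(p)/\varpi_s(\sigma))$. Pinsker's inequality gives the bound on $d_{TV}$.

Let $\mathcal D$ be the finite set of deterministic policies with the stated properties. It does not depend on the rewards. For every reward vector $h$, Theorem 2 gives $\sigma\in\mathcal D$ with $h\cdot\pi(\sigma)\ge h\cdot\pi(p)$. No hyperplane therefore strictly separates $\pi(p)$ from the convex hull of $\{\pi(\sigma):\sigma\in\mathcal D\}$. □

**Example – Dynamic pricing in a multi-class M/M/1 queue** (Rounding). *Keep the assumptions of Section 2.4, with $\varepsilon\le2^{-12}$. Under $K\ge 2$ feasible quality of service constraints, some deterministic price list earns at least the LP value and violates each constraint by a factor at most $K^{C\varepsilon}$. This holds whatever the number of classes, the buffer size and the traffic intensity. Some deterministic price list also earns at least the LP value while reproducing all $(B+1)^n$ stationary probabilities within a factor $\exp(C\varepsilon\,n\log(B+1))$.*

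The result is also of interest for uncontrolled chains.

**Corollary 3** (Finite precision). *Consider an irreducible chain on $N$ states and an integer $b\ge13$. Each positive rate can be rounded up or down to $b$ significant binary digits so that every stationary probability changes by a factor at most $N^{2C\cdot2^{-b}}$.*

*Proof:* Make each arc an event whose sub-actions are the two roundings of its rate. The given chain is then a policy of granularity at most $2^{1-b}$, and Corollary 2 applies. □

For a fixed relative accuracy, $\log_2\log N+O(1)$ digits per rate therefore suffice. The worst-case bound of O'Cinneide (1993), which has to cover every way of rounding, asks for $\log_2N+O(1)$.

## 5 Limits of deterministic policies

### 5.1 Matching lower bounds

The following routing model is a Markov chain version of Hoffman's binary tree example in discrepancy theory (see Matoušek, 1999).

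**Theorem 3.** *There is an absolute constant $c_1>0$ with the following property. For every integer $\ell\ge1$ and every $0<\varepsilon\le1$, there are a D-CTMDP with $N=2^{\ell+1}-1$ states and no action reduction constraint, a policy $p$ with an irreducible chain and granularity $\varepsilon$, and a set $\Lambda$ of $K=2^\ell$ states, such that every deterministic policy $\sigma$ satisfies*
$$\min_{s\in\Lambda}\frac{\varpi_s(\sigma)}{\varpi_s(p)}\le K^{-\varepsilon/3},\qquad\max_{s\in\Lambda}\frac{\varpi_s(\sigma)}{\varpi_s(p)}\ge K^{\varepsilon/4},$$
$$d_{TV}\big(\varpi(\sigma),\varpi(p)\big)\ge c_1\min\{1,\varepsilon\sqrt{\log N}\}.$$

*Proof:* The states are the nodes of a complete binary tree of height $\ell$, and $\Lambda$ is the set of leaves. Each leaf returns to the root at rate $1$.

Each internal node has one event with two sub-actions, which name a *favoured* child. The rate is $\frac12+\frac\varepsilon8$ towards the favoured child and $\frac12-\frac\varepsilon8$ towards the other. Let $p$ give probability $\frac12$ to each sub-action. Its downward rates all equal $\frac12$, and its granularity is $2\cdot\frac{\varepsilon/4}{1/2}=\varepsilon$.

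Under any policy, every state is left at total rate $1$ and every cycle has $\ell+1$ arcs. Hence $\varpi_s$ is the product of the rates on the path from the root to $s$, divided by $\ell+1$.

Fix a deterministic $\sigma$. Always following the favoured child leads to a leaf whose ratio is
$$(1+\varepsilon/4)^\ell\ge e^{\varepsilon\ell/5}\ge K^{\varepsilon/4}.$$
Always following the other child leads to a leaf whose ratio is
$$(1-\varepsilon/4)^\ell\le e^{-\varepsilon\ell/4}\le K^{-\varepsilon/3}.$$

Each level of the tree has mass $1/(\ell+1)$ under both policies. So $d_{TV}$ is the average, over the levels, of the distances between the conditional laws. Encode a node of level $i$ by the $i$ bits that tell which steps of its path are favoured by $\sigma$. These bits are independent, with mean $\frac12$ under $p$ and mean $\frac12+\frac\varepsilon8$ under $\sigma$.

Let $i=2i'+1$ be odd. For bits of mean $q$, the probability of a majority of ones is increasing in $q$, with derivative
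$$i\binom{2i'}{i'}\big(q(1-q)\big)^{i'}.$$
This derivative is $\Omega(\sqrt i)$ when $|q-\frac12|\le1/(4\sqrt i)$. The distance at level $i$ is therefore $\Omega(\min\{1,\varepsilon\sqrt i\})$. Averaging over the levels gives the result. □

In this model the $K$ constraints $\varpi_s\ge2^{-\ell}/(\ell+1)$, $s\in\Lambda$, are feasible for the LP. Every deterministic policy violates one of them by a factor at least $K^{\varepsilon/3}$. Thus Corollary 1 and both estimates of Corollary 2 have the right order.

### 5.2 The role of the assumptions

**Remark 1.** *Granularity has to be measured against each transition rate, and not against the total rate of the state.* Take three states and $0<\delta<1$. The rates $0\to2$ and $2\to0$ equal $1$, and the rate $1\to0$ equals $\delta^2$. In state $0$, one event sets the rate $0\to1$ to either $\delta^3$ or $\delta$. This changes the total rate of state $0$ by a fraction at most $\delta$. The policy with mean rate $\delta^2$ has $\varpi_1=\frac13$. For the two deterministic policies, $\varpi_1$ tends to $0$ and to $1$ as $\delta\to0$.

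**Remark 2.** *Separateness cannot be weakened to the condition of Waserhole et al. (2013, Corollary 2) that no sub-action appears in two constraints.* Take two states, with rate $2$ from $1$ to $0$. State $0$ has $n\ge2$ events. Sub-actions $a_i$ and $a'_i$ of event $i$ add respectively $1/n$ and $3/n$ to the rate from $0$ to $1$. Require that exactly one of $a_i$ and $a'_{i+1}$ be chosen, with indices modulo $n$.

The uniform policy is feasible, has granularity $1/n$, and has $\varpi_0=\frac12$. A feasible deterministic policy chooses either all the $a_i$ or all the $a'_i$. It has $\varpi_0=\frac23$ or $\varpi_0=\frac25$, whatever $n$.

## 6 Discounted reward criterion

Let $\beta>0$ be a discount rate and $\alpha$ an initial distribution. If $Q(x)$ is the generator of policy $x$, its normalized discounted occupation measure $\widetilde\varpi(x)$ is the solution of
$$\widetilde\varpi\,\big(\beta I-Q(x)\big)=\beta\alpha.$$
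Add to each state an event with a single sub-action, which has no reward and leads to each other state $t$ at rate $\beta\alpha_t$. The equation above is then the balance equation of the augmented model. Its stationary distribution is $\widetilde\varpi(x)$, and its average reward is $\beta$ times the discounted reward of $x$.

The augmentation does not increase granularity, since it only increases the denominators in Definition 1 and adds arcs on which no sub-action has any effect. The augmented chain of $p$ is irreducible as soon as every state can be reached under $p$ from the support of $\alpha$.

**Remark 3.** *Under this reachability assumption, Theorem 2 and Corollaries 1 and 2 hold for the discounted criterion, with $\widetilde\varpi$ in place of $\varpi$. Irreducibility and property (b) then refer to the augmented rates. The constants do not depend on $\beta$.*

## A From minors to directions

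This lemma is the form we need of an argument of Matoušek (2013) and Jiang and Reis (2022, Lemma 2.3).

**Lemma 5.** *Let $A$ be a real matrix with $m$ columns whose $r\times r$ minors are at most $\Gamma^r$ in absolute value, for every $r$. Let $\rho$ be a probability vector on its rows, and let $W\subseteq\mathbb R^m$ be a subspace of dimension at least $m/8$. Then there is a nonzero $v\in W$ with*
$$\sum_k\rho_k\,(Av)_k^2\le\frac{64e^2\,\Gamma^2}{m}\,\|v\|_2^2.$$

*Proof:* Let $r=\dim W$, and let $\zeta_1\ge\dots\ge\zeta_m\ge0$ be the eigenvalues of $A^\top\operatorname{diag}(\rho)A$. Their $r$-th elementary symmetric function is at least $\zeta_r^r$. It also equals the sum of the principal $r\times r$ minors of this matrix. By the Cauchy–Binet formula,
$$\zeta_r^r\le\sum_{|I|=|I'|=r}\det(A_{I,I'})^2\prod_{k\in I}\rho_k\le\binom mr\frac{\Gamma^{2r}}{r!}\le\Big(\frac{e^2m\,\Gamma^2}{r^2}\Big)^r.$$
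Since $r\ge m/8$, we get $\zeta_r\le64e^2\Gamma^2/m$. By the Courant–Fischer theorem, every subspace of dimension $r$ contains a nonzero vector whose Rayleigh quotient is at most $\zeta_r$. □
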